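Claude

*Autonomous unpublished manuscript*

УДК 519.21

# THE CRITICAL SMOOTHNESS FOR THE STOCHASTIC OPTIMIZATION PROCEDURE WITH MARKOV SWITCHING AND BOUNDED GAIN

We study the continuous Kiefer–Wolfowitz procedure switched by a fast finite Markov process, with a bounded gain that need not tend to zero. The regression functions have bounded second derivatives and a common maximum point. The averaged function has a maximum of order at most $p$, and its gradient system has a Lyapunov function of quadratic growth. We prove convergence with probability 1 for functions of class $C^s$ with $s>p$. For all $2<s<p$ and every irreducible switching process with at least two states, we construct a $C^s$ example, in a dimension depending on $s$ and $p$, where convergence fails for all sufficiently fast switching.

2000 *Mathematics Subject Classification:* 60J25, 62L20.

**Introduction.** The procedure of Kiefer and Wolfowitz [1] is usually studied with a gain $a(t)$ tending to zero [2]. Khimka and Chabanyuk [3] stated convergence theorems for its continuous version with fast Markov switching. Their conditions on the gain and the difference step $b(t)$ are only $\int a\,dt=\infty$ and $\int ab\,dt<\infty$ (or $\int ab^2dt<\infty$), so a constant gain is allowed. This is plausible when all states of the environment share the maximum point, because the noise vanishes there.

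For a nonvanishing gain, the perturbed Lyapunov function method [4] gives convergence to such a point when the maximum is nondegenerate. For discrete stochastic gradient methods with independent noise, convergence is known under convexity or the Polyak–Łojasiewicz inequality [5, 6]. None of these hypotheses is made in [3].

In this article we find how much smoothness is needed to do without them. For a maximum of order $p>2$, and with no restriction on the dimension, the critical smoothness equals $p$. Above it the conclusion of [3] holds for every bounded gain, under conditions A1 and A2 below. Below it the switching can keep the procedure from converging to the only critical point. In particular, the theorems of [3] need an additional hypothesis, and no fixed finite smoothness can serve as one.

The convergence proof uses Lipschitz stratifications [7–10]. Parusiński [9] used them to bound logarithmic derivatives along Lipschitz vector fields, and Lai and Song [11] applied them to subgradient sequences with decreasing steps. The example combines a very long valley, in the spirit of Whitney's example [12], with the torque of the Brownian gyrator of Filliger and Reimann [13].

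**1. Problem statement and notation.** Let $x(t)$ be an irreducible Markov process on a finite set $X$, with generator $Q$, stationary distribution $\pi$ and projector $\Pi\varphi=\sum_x\pi_x\varphi(x)$. The procedure is

$$du^\varepsilon(t)=a(t)\nabla_bC(u^\varepsilon(t),x(t/\varepsilon))\,dt,\qquad u^\varepsilon(t)\in R^d,\tag{1}$$

where $\nabla_bC$ has components $[C(u+b(t)e_i,x)-C(u-b(t)e_i,x)]/2b(t)$. The functions $a,b$ are positive and measurable. We place the maximum point at the origin and put

$$f_x(u)=C(0,x)-C(u,x),\qquad f=\sum_x\pi_xf_x.$$

The following conditions are used.

*A1: each $f_x$ belongs to $C^2(R^d)$, has bounded second derivatives, and is nonnegative.*

*A2: there is $V\in C^2(R^d)$ with bounded second derivatives such that $V(0)=0$, $V>0$ elsewhere, $V(u)\ge c|u|^2$ for large $|u|$, and $\nabla f\cdot\nabla V\ge c_0V$, where $c,c_0>0$.*

*A3 (the order of the maximum is at most $p$): $f(u)\ge c|u|^p$ near $0$, where $c>0$ and $p\ge2$ is real.*

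The last inequality of A2 is condition C1 of [3]. For bounded $b$, conditions A1 and A2 imply C2–C4 of Theorem 1 in [3]. If the third derivatives are bounded, they also imply C4 of Theorem 2 there. By A1, equation (1) has the form

$$\dot u=a(t)\big(-\nabla f_x(u)+\Delta\big),\qquad|\Delta|\le Lb(t),\tag{2}$$

and $|\Delta|\le Lb^2(t)$ if the third derivatives are bounded.

For noninteger $s$, the class $C^s$ consists of functions whose derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

## 2. The convergence of the procedure and its failure.

**Theorem 1.** *Let A1–A3 hold. Let all $f_x$ be of class $C^s$ near $0$, where $s>p$, or $s=p$ is an integer. Let $a$ be bounded and*

$$\int_0^\infty a(t)\,dt=\infty,\qquad\int_0^\infty a(t)b(t)\,dt<\infty.$$

*Then there is $\varepsilon_0>0$, independent of $a$ and $b$, such that $u^\varepsilon(t)\to0$ with probability 1 for every initial value whenever $\varepsilon\sup a\le\varepsilon_0$. If the third derivatives of the $f_x$ are bounded, $ab$ may be replaced by $ab^2$.*

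**Theorem 2.** *Let $X$ have at least two states, and let $2<s<p$. There exist a dimension $d$, functions $f_x\in C^s(R^d)$ satisfying A1–A3, an open ball $B\subset R^d$ and numbers $b_0,\varepsilon_1>0$ with the following property. If $a\equiv1$, $b(t)\le b_0e^{-t}$, $u^\varepsilon(0)\in B$ and $0<\varepsilon\le\varepsilon_1$, then*

$$P\{u^\varepsilon(t)\to0\}=0.$$

*If $x(t)$ is reversible, this holds for every $\varepsilon>0$.*

For $s\ge3$ the example satisfies C1–C5 of both theorems of [3]. Its dimension grows as $s\uparrow p$. We do not determine the threshold in a fixed dimension, nor the case of noninteger $s=p$.

We first construct a Lyapunov function for Theorem 1, and then the regression function for Theorem 2.

## 3. The Lyapunov function at a degenerate maximum.

Assume the conditions of Theorem 1 and fix an integer $N\ge p$. Let $T_x$ be the Taylor polynomial of $f_x$ at $0$ of degree $\lfloor s\rfloor$, and let $T=\sum\pi_xT_x$. Then

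$$D^j(f_x-T_x)=o(|u|^{p-j}),\qquad j=0,1,2.\tag{3}$$

Let $\mathcal G$ consist of the polynomials $0$, $T$ and all $\partial_iT_x$. They vanish at $0$. Let $Y\subset R^{d+1}$ be the union of their graphs over the closed unit ball. We shall build a function whose gradient is almost tangent to $Y$. This will give an approximate Euler identity for each polynomial of $\mathcal G$.

We use a semialgebraic stratification with compact skeleta $Y^0\subset\dots\subset Y^d=Y$, in which $\{0\}$ and each graph are unions of strata. A vector field is called *tangent* if at each point it is tangent to the stratum of that point. We require two properties.

*S1: if $K$ is compact and $Y^{j-1}\subset K\subset Y^j$, $j\ge1$, then every tangent field on $K$ with Lipschitz constant $M$ extends to a tangent field on $Y$ with Lipschitz constant $O(M)$.*

*S2: each stratum is a $C^3$ manifold lying in the graph of a Lipschitz map over a linear subspace of the same dimension.*

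Every compact semialgebraic set has a stratification with S1 that is compatible with any given finite family of semialgebraic subsets ([10, Theorem 2.6] and [8, Proposition 1.5]).

Property S2 is then arranged for $j=d,\dots,1$ in turn (compare [11, Theorem 2.5]). By the decomposition of semialgebraic sets into Lipschitz graphs [14], there is a compact semialgebraic $Z$ with $Y^{j-1}\subset Z\subset Y^j$ and $\dim Z<j$, such that the components of $Y^j\setminus Z$ satisfy S2. Replace the lower skeleta by a stratification of $Z$ that has S1 and is compatible with the old strata. Property S1 persists, since a field can be extended first to $Z$ and then to $Y$.

List the strata of positive dimension as $S_1,\dots,S_I$ in order of nondecreasing dimension. For $u\in R^{d+1}$ near $0$ put

$$K_l=Y^0\cup S_1\cup\dots\cup S_l,\quad d_l=\operatorname{dist}(\cdot,K_l),\quad\delta_l(u)=d_l(u)+|u|^N,\quad\beta_l(u)=\frac{\log\delta_l(u)}{\log|u|}.$$

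At $y\in S_l$, let $P_y$ and $P_y^\perp$ be the tangent and normal projections, and let $\mathrm{II}_y$ be the second fundamental form. By S1, for each tangent vector $v$ at $y$ there is a tangent field $\zeta$ on $Y$ with

$$\zeta(y)=v,\qquad\operatorname{Lip}\zeta\lesssim|v|/d_{l-1}(y).\tag{4}$$

Every tangent field satisfies $|P_{y'}^\perp\zeta(y)|\le|y'-y|\operatorname{Lip}\zeta$. Letting $y'\to y$ in $S_l$ and using (4), we get

$$\|\mathrm{II}_y(\zeta(y),\cdot)\|\le\operatorname{Lip}\zeta,\qquad\|\mathrm{II}_y\|\lesssim1/d_{l-1}(y).\tag{5}$$

The frontier of $S_l$ lies in $K_{l-1}$. Hence the projection of $S_l$ to the subspace in S2 contains a ball of radius $\asymp d_{l-1}(y)$ about the projection of $y$. Lifting segments from this ball and using (5) gives

$$|P_y^\perp(y'-y)|\lesssim|y'-y|^2/d_{l-1}(y),\qquad y,y'\in S_l.\tag{6}$$

It follows that, for a small $c_*>0$, the nearest point of $S_l$ is unique and is a $C^2$ function of $u$ on the set $\operatorname{dist}(u,S_l)<c_*d_{l-1}(u)$.

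All $o$-estimates in this section are uniform as the points tend to $0$. It suffices to prove them along a subsequence of an arbitrary sequence, and we pass to subsequences freely. When the points have size $\asymp\sigma\to0$, we write $\beta(r)=\log r/\log\sigma$. We shall use the elementary relation

$$\beta(r')v=\beta(r)v+o(r)\qquad\text{for }|v|\lesssim r'\lesssim r.$$

**Lemma 1.** *Let $h_0,\dots,h_k$ be positive $C^1$ semialgebraic functions on a semialgebraic manifold $Z$. Suppose that along a sequence of points $h_0\to0$ and $\log h_j/\log h_0\to\gamma_j\in R$. Then there are tangent vectors $v$ at these points with $dh_j(v)/h_j\to\gamma_j$ for all $j$.*

*Proof.* Fix $\eta>0$ and rationals with $\gamma_j-\eta<\alpha_j<\gamma_j<\alpha_j'<\gamma_j+\eta$. Consider the points where $h_0^{\alpha_j'}\le h_j\le h_0^{\alpha_j}$ for all $j$, but no tangent vector satisfies $|dh_j(v)/h_j-\gamma_j|\le\eta$ for all $j$. They form a semialgebraic set.

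If $\inf h_0=0$ on this set, it contains a $C^1$ semialgebraic curve $z(\tau)$, defined for small $\tau>0$, with $h_0(z(\tau))=\tau$. For $v=\tau z'(\tau)$, the ratio $dh_j(v)/h_j$ tends to the leading Puiseux exponent of $h_j(z(\tau))$. This exponent lies in $[\alpha_j,\alpha_j']$, a contradiction. So the sequence eventually leaves the set, for each $\eta>0$. □

Call $W$ *$i$-adapted* if it is $C^2$ with bounded second derivatives in a punctured neighbourhood of $0\in R^{d+1}$, and the field $\xi=\nabla W$, with $\xi(0)=0$, satisfies

$$P_y^\perp\xi(y)=o(|y|^N),\qquad y\in K_i,\tag{7}$$

$$\xi(u)-\xi(y)=\beta_l(u)(u-y)+o(\delta_l(u)),\qquad 0\le l\le i.\tag{8}$$

In (8), $y$ is any point of $K_l$ nearest to $u$. For $l=0$ this says that $\xi(u)=u+o(|u|)$. Thus $|u|^2/2$ is $0$-adapted.

**Lemma 2.** *Let $W$ be $i$-adapted, $y\in Y$ and $P_yn=0$. Put $\sigma=|y|+|n|$ and $r=|n|+d_i(y)+\sigma^N$. Then*

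$$\xi(y+n)-\xi(y)=\beta(r)n+o(r).$$

*Proof.* If $r\asymp\sigma$, use $\xi(u)=u+o(|u|)$. Let $r=o(\sigma)$. There is $l$ with $1\le l\le i$ such that $d_l(y)=O(r)$ and $d_{l-1}(y)/r\to\infty$. Let $y_1,y_2$ be points of $K_l$ nearest to $y$ and $y+n$. They lie in $S_l$, within $O(r)$ of $y$. Write

$$y_2-y_1=(y_2-y-n)+n+(y-y_1).$$

The three terms are $O(r)$ and are normal to the strata at $y_2$, $y$ and $y_1$ respectively. By (4), a unit tangent vector at $y_1$ is within $o(1)$ of each of these three tangent spaces. Hence $P_{y_1}(y_2-y_1)=o(r)$.

With (6), this gives $y_2-y_1=o(r)$, and so $\xi(y_2)-\xi(y_1)=o(r)$. Subtracting (8) at $y$ from (8) at $y+n$ finishes the proof. □

**Lemma 3.** *If $W$ is $i$-adapted and $y\in S_{i+1}$, then*

$$P_y^\perp\xi(y)=o(\delta_i(y)),\qquad\|\mathrm{II}_y(P_y\xi(y),\cdot)\|=o(\delta_i(y)/d_i(y)).$$

*Proof.* Put $y_0=y$ and $\sigma=|y|$. Given $y_k\in S_{l_k}$, put $r_k=\delta_{l_k-1}(y_k)$. If $r_k=o(\sigma)$, let $y_{k+1}$ be a point of $K_{l_k-1}$ nearest to $y_k$. The indices $l_k$ decrease, so we reach $m$ with $r_m\asymp\sigma$. We then stop and set $y_{m+1}=0$. We may assume that $m$ and the $l_k$ are constant along the sequence.

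On $S_{l_0}\times\dots\times S_{l_m}$ put $w_k=y_k-y_{k+1}$ and $R_k=(|w_k|^2+|y_0|^{2N})^{1/2}$. Along our sequence $R_k\asymp r_k$. Apply Lemma 1 to $h_0=|y_0|$, to the $R_k$, and to the entries of $w_k/R_k$ and of $P_{y_0}$, each entry increased by 2. The exponents of these last functions are $0$. We obtain tangent vectors $v_k$ at $y_k$ such that, with $v_{m+1}=0$,

$$v_k-v_{k+1}=\beta(r_k)w_k+o(r_k),\qquad\|\mathrm{II}_y(v_0,\cdot)\|=o(1).$$

Put $e_k=\xi(y_k)-v_k$. By (8), $e_m=o(r_m)$ and $e_k-e_{k+1}=o(r_k)$ for $k<m$.

We claim that there are tangent fields $\zeta_k$ with $\operatorname{Lip}\zeta_k=o(1)$ and $e_k-\zeta_k(y_k)=o(r_k)$. Take $\zeta_m=0$, and suppose that $\zeta_k$ is given, $k\ge1$. If $d_{l_k-1}(y_k)\le\sigma^N$, take $\zeta_{k-1}=\zeta_k$. Otherwise add to $\zeta_k$ the field (4) with value $P_{y_k}(e_k-\zeta_k(y_k))$ at $y_k$; its Lipschitz constant is $o(1)$. In both cases $e_k-\zeta_{k-1}(y_k)=o(\sigma^N)$, by (7) in the second case. Passing from $y_k$ to $y_{k-1}$ adds an error $o(r_{k-1})$, which proves the claim.

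Thus $\xi(y)=v_0+\zeta_0(y)+o(\delta_i(y))$. The first two terms are tangent, and both assertions follow with the help of (5). □

**Lemma 4.** *There exists an $I$-adapted function.*

*Proof.* Given an $i$-adapted $W$, we construct an $(i+1)$-adapted function. Put $S=S_{i+1}$ and $d_S=\operatorname{dist}(\cdot,S)$. On the set $\mathcal O=\{d_S<c_*d_i,\ |u|^N<d_i\}$ write $u=y+n$, where $y$ is the nearest point of $S$. There $d_i(y)\asymp\delta_i(y)\asymp\delta_i(u)$ and $d_{i+1}(u)=|n|$. Define

$$G(u)=W(y)+\tfrac12\beta_{i+1}(u)|n|^2,\qquad\Xi(u)=P_y\xi(y)+\beta_{i+1}(u)n.$$

The derivative of $u\mapsto y$ is $(\mathrm{Id}-A_n)^{-1}P_y$, where the shape operator $A_n$ has norm at most $1/2$. Lemma 3 gives $A_nP_y\xi(y)=o(|n|)$. Also $\nabla\beta_{i+1}=o(1/\delta_{i+1})$ almost everywhere. Therefore

$$\nabla G-\Xi=o(\delta_{i+1}).\tag{9}$$

By Lemma 3 and (5), the derivative of $P_y$ along $S$, applied to $\xi(y)=P_y\xi(y)+P_y^\perp\xi(y)$, is $o(1)$. So $\Xi$ is locally Lipschitz with a uniform constant.

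Lemmas 2 and 3 give $\xi(y+\tau n)=P_y\xi(y)+\beta_i(u)\tau n+o(\delta_i(u))$ for $0\le\tau\le1$. Taking $\tau=1$, and also integrating over $\tau$, we get

$$\Xi-\xi=o(\delta_i),\qquad G-W=o(\delta_i^2).\tag{10}$$

Let $\chi_0$ be a smooth cutoff equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put $\chi=\chi_0(d_S/(c_*d_i))\,\chi_0(|u|^N/d_i)$ on $\mathcal O$, and $\chi=0$ elsewhere. Then $|\nabla\chi|\lesssim1/\delta_i$, and $\delta_{i+1}\asymp\delta_i$ wherever $\chi<1$. Set

$$\widetilde W=W+\chi(G-W),\qquad\widetilde\xi=\xi+\chi(\Xi-\xi).$$

By (9) and (10), $\widetilde\xi$ is Lipschitz, $\widetilde\xi-\xi=o(\delta_i)$, and $\nabla\widetilde W-\widetilde\xi=o(\delta_{i+1})$ almost everywhere.

The field $\widetilde\xi$ inherits (7) on $K_i$ and (8) for $l\le i$. At $y\in S$ it is tangent if $\chi(y)=1$. If $\chi(y)<1$, then $\delta_i(y)\lesssim|y|^N$, and (7) follows from Lemma 3.

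Consider (8) for $l=i+1$. If the nearest point $y$ lies in $K_i$, this is the case $l=i$. If $y\in S$ and $\delta_{i+1}(u)\asymp\delta_i(u)$, it follows from Lemma 2. If $\delta_{i+1}(u)=o(\delta_i(u))$, then $\chi(u)=\chi(y)=1$, and (8) holds with no remainder.

It remains to smooth $\widetilde W$. Choose a positive concave function $\eta$ with $\eta(0+)=0$ such that

$$|\nabla\widetilde W-\widetilde\xi|\le h:=\eta(|u|)\,\delta_{i+1}(u).$$

The Lipschitz constant of $h$ tends to zero near $0$. So a punctured neighbourhood has a Whitney covering by balls with centres $u_j$, radii $h(u_j)$ and bounded overlap, and a subordinate partition of unity with $D^k\psi_j=O(h^{-k})$.

Put $\ell_j(u)=\widetilde W(u_j)+\widetilde\xi(u_j)\cdot(u-u_j)$. On the $j$-th ball, $\ell_j-\widetilde W=O(h^2)$ and $\nabla\ell_j-\widetilde\xi=O(h)$. Hence $\sum\psi_j\ell_j$ has bounded second derivatives, and its gradient is $\widetilde\xi+o(\delta_{i+1})$. This function is $(i+1)$-adapted. □

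**Lemma 5.** *There is $U\in C^1(R^d)$ with Lipschitz gradient and $U\asymp|u|^2$ that has the following properties. The functions $\varphi_x=\nabla U\cdot\nabla f_x$ belong to $C^1$. Their mean $\mathcal D=\nabla U\cdot\nabla f$ is bounded away from zero outside each neighbourhood of $0$, and*

$$|\nabla f_x|^2+|\nabla\varphi_x|^2\lesssim\mathcal D\quad\text{on }R^d.\tag{11}$$

*Proof.* Take an $I$-adapted $W$ with $W(0)=0$, and put $U_0(u)=W(u,0)$ for $u\in R^d$. Then $\nabla U_0=u+o(|u|)$.

For $g\in\mathcal G$ put $r=|g(u)|+|u|^N$ and $\beta=\log r/\log|u|$. Lemma 2 gives

$$\xi(u,g(u))=\xi(u,0)+\beta\,(0,g(u))+o(r).$$

By (7), both $\xi(u,0)\cdot(0,1)$ and $\xi(u,g(u))\cdot(-\nabla g,1)$ are $o(r)$. This yields the approximate Euler identity

$$\nabla U_0\cdot\nabla g=\beta g+o(|g|+|u|^N),\qquad0<\beta\le N.\tag{12}$$

By A3 and (3), $T\sim f$. Also $f\lesssim|u|^2$, so $\beta\ge2-o(1)$ for $g=T$. Hence (3) and (12) give $\nabla U_0\cdot\nabla f\ge f$ near $0$.

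A nonnegative function with bounded second derivatives satisfies $|\nabla f_x|^2\lesssim f_x$, and $f_x\le f/\pi_x$. Using (3) and (12) with $g=\partial_iT_x$, we get

$$|\nabla^2f_x\,\nabla U_0|\lesssim|\nabla f_x|+|u|^{p-1}\lesssim\sqrt f.$$

Since $\nabla^2U_0$ is bounded, (11) holds for $U_0$ in some ball $|u|\le2\rho$. The gradients $\nabla\varphi_x$ tend to zero at the origin.

Let $\chi$ be a smooth cutoff equal to 1 for $|u|\le\rho$ and supported in $|u|<2\rho$. Put $v_0=\inf_{|u|\ge\rho}V>0$. Take a smooth nondecreasing $\Upsilon$ with $\Upsilon=0$ on $[0,v_0/2]$ and $\Upsilon'=1$ on $[v_0,\infty)$, and set $U=\chi U_0+M\Upsilon(V)$.

Then $U=U_0$ near $0$, and $\mathcal D\ge f$ for $|u|\le\rho$. For large $M$, condition A2 gives $\mathcal D\gtrsim|u|^2$ for $|u|\ge\rho$. The left side of (11) is $O(|u|^2)$ everywhere, so the lemma follows. □

## 4. The properties of the example and of its generator.

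Let $2<s<p$. Choose $\delta>0$ with $(1+2\delta)s<p$. Put $q=p+2$ and choose an integer $m$ with $m\delta\ge3q$. Our space is

$$R^{2m+2}=\{u=(n,z):\ n\in\mathbb C,\ z\in\mathbb C^m\}.$$

Write $r=|z|$ and $\ell=r^{1+2\delta}$. The valley will follow the curve

$$\Gamma(\theta)=\frac{\varrho(\theta)}{\sqrt m}\big(e^{i\theta^{1/m}},e^{i\theta^{2/m}},\dots,e^{i\theta}\big),\qquad\varrho(\theta)=\theta^{-1/(m\delta)},\quad\theta\ge1.$$

Put $\mu(z)=\operatorname{dist}^2(z,\Gamma)/\ell^2$.

**Lemma 6.** *For small $r_0$, each point of the tube $\{0<r<3r_0,\ \mu<4\}$ has a unique nearest point $\Gamma(\theta(z))$. The functions $\theta,\mu$ are smooth in the tube, with $D^j\theta=O(r^{-j})$ and $D^j\mu=O(\ell^{-j})$ for $j\ge1$. Moreover,*

$$|\nabla\theta|\asymp r^{-1},\qquad\nabla\theta\cdot\nabla\operatorname{dist}^2(z,\Gamma)=0,\qquad-\nabla\theta\cdot\nabla r\asymp r^{m\delta-1}.\tag{13}$$

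*Proof.* Suppose that $|\Gamma(\theta_1)-\Gamma(\theta)|\lesssim\varrho(\theta)^{1+2\delta}$, with $\theta$ large. Put $\tau=\theta^{1/m}=\varrho(\theta)^{-\delta}$ and $\tau_1=\theta_1^{1/m}$. Comparing norms gives $\tau_1-\tau=O(\tau^{-1})$. Comparing coordinates gives $\tau_1^j-\tau^j=O(\tau^{-2})$ modulo $2\pi$, for $1\le j\le m$.

If $\tau_1-\tau=O(\tau^{-j})$, then $\tau_1^j-\tau^j=O(\tau^{-1})$, so the multiple of $2\pi$ is zero. It follows that $\tau_1-\tau=O(\tau^{-j-1})$. By induction, $\theta_1-\theta=O(\tau^{-2})$.

Thus only one short arc of $\Gamma$ comes within $2\ell$ of $z$. Since $|\Gamma'|\asymp\varrho$ and $|\Gamma^{(j)}|\lesssim\varrho$, the function $|z-\Gamma(\theta)|^2$ is strictly convex on this arc. The implicit function theorem, after rescaling by $\varrho$, gives the derivative bounds and

$$\nabla\theta=\frac{\Gamma'}{|\Gamma'|^2-(z-\Gamma)\cdot\Gamma''}.$$

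Finally, $z-\Gamma\perp\Gamma'$, and so $z\cdot\Gamma'=\varrho\varrho'=-\varrho^{2+m\delta}/(m\delta)$. This proves (13). □

Choose the following auxiliary functions.

- $F(r)$ is smooth for $r>0$, with $F'>0$, $F=r^p$ for $r\le1$ and $F=r^2$ for $r\ge2$.
- $\alpha(r)$ is a smooth cutoff equal to 1 for $r\le r_0$ and to 0 for $r\ge2r_0$.
- $\chi(\mu)\in[0,2]$ is smooth, equals $2-\mu$ on $[0,1]$, and vanishes for $\mu\ge3$.
- $\psi(n)$ is a smooth cutoff equal to 1 for $|n|\le1$ and to 0 for $|n|\ge2$.
- $g:X\to[-1,1]$ is not identically zero, and $\Pi g=0$.

Put $\Omega=r^p\alpha(r)\chi(\mu)$. For small constants $0<\gamma\le\eta\le1/20$ put

$$\Phi=F-\eta\Omega,\qquad\omega=\gamma r^2\Omega,\qquad\nu_1+i\nu_2=e^{-i\theta(z)}n.$$

Define $C(u,x)=-f_x(u)$ by

$$f_x(n,z)=\Phi(z)+\tfrac12|n|^2+\omega(z)\psi(n)\big[\tfrac12\nu_1^2+g(x)(\nu_1+\nu_2)\big],\tag{14}$$

where the last term is zero outside the tube.

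**Lemma 7.** *For sufficiently small $\eta$, the functions (14) belong to $C^s$ and satisfy A1–A3.*

*Proof.* By Lemma 6, the derivatives of order $j$ of $\Omega$, $\omega$, $\omega e^{i\theta}$ and $\omega e^{2i\theta}$ are $O(r^p\ell^{-j})$. For $j\le k=\lfloor s\rfloor$ they tend to zero at the origin. If $|z'|\le|z|=r$, the values of a $k$-th derivative at $z$ and $z'$ differ by

$$O\big(r^p\ell^{-k}\min(1,|z-z'|/\ell)\big)=O\big(r^p\ell^{-s}|z-z'|^{s-k}\big).$$

Since $r^p\ell^{-s}$ is bounded, $f_x\in C^s$. The cutoffs make the second derivatives bounded, and also the third if $s\ge3$. Moreover $f_x\asymp|n|^2+F(r)$. This gives A1 and A3.

Regard $\Phi$ as a function of $r$ and $\operatorname{dist}^2(z,\Gamma)$. For small $\eta$ we have $\partial_r\Phi\asymp r^{p-1}$ in the tube. Taking the scalar product of $\nabla\Phi$ with $\nabla\theta$ and using (13), we get $|\nabla\Phi|\gtrsim r^{p-1+m\delta}$ there. Outside the tube $\nabla\Phi=\nabla F$.

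The averaged function is $f=\Phi+|n|^2/2+\omega\psi\nu_1^2/2$. For small $\eta$ it satisfies $|\nabla_nf|\ge|n|/2$ and $|\nabla_zf-\nabla\Phi|\lesssim|n|$. Hence $|\nabla f|\gtrsim|n|+|\nabla\Phi|$.

With $M=p+m\delta$, it follows that $|\nabla f|^2\gtrsim f^M$ near $0$, and $|\nabla f|^2\gtrsim f$ away from $0$. Put $V=f\exp(-f^{-M})$. Then

$$\nabla V\cdot\nabla f=\exp(-f^{-M})(1+Mf^{-M})|\nabla f|^2\gtrsim V.$$

The second derivatives of $V$ are bounded because $|\nabla f|^2\lesssim f$. This gives A2. □

Fix such an $\eta$ and consider the open set

$$\mathcal R=\{0<\Phi(z)<c_1,\ \mu(z)<1,\ |n|<r^q\}.$$

**Lemma 8.** *One can choose $c_1$, $\gamma$, a ball $B\subset\mathcal R$ and $b_0$ so that the following holds. If $a\equiv1$, $b(t)\le b_0e^{-t}$ and $u(0)\in B$, then for every switching path the solution of (2) stays in $\mathcal R$ and satisfies $|\Delta|\le\gamma r^{4q}$.*

*Proof.* Take $c_1$ so small that $r<r_0$ on $\mathcal R$. Suppose for the moment that $|\Delta|\le\gamma r^{4q}$. On the closure of $\mathcal R$, with $r>0$, we have

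$$\dot z=-\nabla\Phi+O(\gamma r^{2q}/\ell),\qquad\nabla\Phi=\eta r^p\nabla\mu+O(r^{p-1}),\qquad|\dot n+n|\le7\gamma r^q,\tag{15}$$

with constants independent of $\gamma$. In particular $|\dot z|\lesssim r^p/\ell=o(r)$. Decrease $c_1$ so that $|\dot z|\le r/(4q)$.

Where $|n|=r^q$, the difference $|n|-r^q$ is then strictly decreasing. Where $\mu=1$, we have $|\nabla\mu|\sim2/\ell$, so (15) gives $\dot\mu<0$ if $c_1$ is small. Now fix $c_1$. On the compact set $\Phi=c_1$ the gradient $\nabla\Phi$ does not vanish, so $\dot\Phi<0$ on this part of the boundary if $\gamma$ is small.

Take a ball $B$ with closure in $\mathcal R$, and choose $b_0$ with $Lb_0<\gamma\inf_Br^{4q}$. As long as $u(t)\in\mathcal R$ and $Lb_0e^{-t}<\gamma r(t)^{4q}$, the estimates above apply and give $r(t)^{4q}\ge r(0)^{4q}e^{-t}$. Hence neither condition can fail at a finite time. □

Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\pi)$, and put

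$$K(\kappa)=\langle g,(\kappa-\varepsilon^{-1}Q)^{-1}g\rangle,\qquad\lambda(\kappa)=\kappa K(\kappa).$$

Let $\boldsymbol L_t^\varepsilon$ be the generator of the pair $(u^\varepsilon(t),x(t/\varepsilon))$ for $a\equiv1$.

**Lemma 9.** *Fix $\varepsilon$ with $\lambda'(1)>0$. There are $r_\varepsilon>0$ and a function $\Psi(u,x)$, smooth on $\mathcal R$, such that $\Psi=\theta(z)+o(1)$ as $r\to0$, and $\boldsymbol L_t^\varepsilon\Psi\le0$ wherever $r<r_\varepsilon$ and $|\Delta|\le\gamma r^{4q}$.*

*Proof.* Constants may now depend on $\varepsilon$ and $\gamma$. Put $\kappa_1=1+\omega$ and $\kappa_2=1$. For frozen $z$ and $\Delta=0$, the generator is

$$\boldsymbol L_0=\varepsilon^{-1}Q-\sum_{j=1}^2(\kappa_j\nu_j+\omega g)\,\partial_{\nu_j}.$$

The derivative of (14) with respect to the angle $\theta$ is

$$\mathcal T=\omega\big[\nu_1\nu_2+g(\nu_2-\nu_1)\big].$$

We compute its average. Write $\equiv$ for equality up to a term $\boldsymbol L_0H$, where $H$ is a quadratic form in $(\nu_1,\nu_2,\omega)$ whose coefficients depend on $x$ and depend smoothly on $\omega$ near $0$. With $h_j=(\kappa_j-\varepsilon^{-1}Q)^{-1}g$, we have

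$$\boldsymbol L_0(\omega\nu_jh_j)=-\omega g\nu_j-\omega^2gh_j,\qquad\boldsymbol L_0(\nu_1\nu_2)=-(2+\omega)\nu_1\nu_2-\omega g(\nu_1+\nu_2).$$

The function $gh_j-K(\kappa_j)$ has zero mean, so it lies in the range of $Q$. Therefore

$$\omega g\nu_j\equiv-\omega^2K(\kappa_j),\qquad\nu_1\nu_2\equiv\omega^2\,\frac{K(\kappa_1)+K(\kappa_2)}{2+\omega}.$$

Substitution gives $\mathcal T=\overline{\mathcal T}+\boldsymbol L_0H$ for some $H$ of the stated form, where

$$\overline{\mathcal T}=\frac{2\omega^2}{2+\omega}\big[\lambda(1+\omega)-\lambda(1)\big]\sim\lambda'(1)\omega^3\asymp r^{3q}.$$

Put $J=|\nabla\theta|^2\asymp r^{-2}$ and

$$\Psi=\theta+\Phi+JH.$$

On $\mathcal R$ we have $JH=O(r^{2q-2})$, $\nabla_n(JH)=O(r^{q-2})$ and $\nabla_z(JH)=O(r^{2q-2}/\ell)$.

The function $f_x$ depends on $z$ through $\theta$, $r$ and $\operatorname{dist}^2(z,\Gamma)$, and $\partial_rf_x=O(r^{p-1})$. By (13),

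$$\dot\theta=-J\mathcal T+O(r^{p-2+m\delta})+O(r^{4q-1})=-J\mathcal T+o(r^{3q-2}).$$

Using (15) for the remaining terms, we obtain

$$\boldsymbol L_t^\varepsilon\Psi\le-J\overline{\mathcal T}+o(r^{3q-2})-|\nabla\Phi|^2+O(r^{2q-2}/\ell)\,|\nabla\Phi|+O(r^{4q-2}/\ell^2).$$

The sum of the last three terms is at most $O(r^{4q-4}/\ell^2)=O(r^{3q-2}r^{p-2-4\delta})$. This is $o(r^{3q-2})$, since $p>2(1+2\delta)$. As $J\overline{\mathcal T}\asymp r^{3q-2}$, the lemma follows. □

**5. Proof of the theorems.** For Theorem 1, take $U$, $\varphi_x$ and $\mathcal D$ from Lemma 5, and put $\bar a=\sup a$. The gain need not be differentiable, so we use a perturbation of integral form, as in [2]:

$$R_t=\int_t^\infty a(\tau)\big(e^{(\tau-t)Q/\varepsilon}-\Pi\big)d\tau,\qquad U^\varepsilon(t,u,x)=U(u)-\sum_{y\in X}R_t(x,y)\varphi_y(u).$$

We have $\|R_t\|\lesssim\varepsilon\bar a$ and $(\partial_t+\varepsilon^{-1}Q)R_t=-a(t)(\mathrm{Id}-\Pi)$ almost everywhere. Since $|\varphi_y|\lesssim U$, we get $U/2\le U^\varepsilon\le2U$ for small $\varepsilon\bar a$.

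By (2), the time-space generator of the procedure applied to $U^\varepsilon$ equals

$$-a\mathcal D+a\nabla U\cdot\Delta-a\sum_yR_t(x,y)\,\nabla\varphi_y\cdot(-\nabla f_x+\Delta).$$

By (11) and the bound $|\nabla U|+|\nabla\varphi_y|\lesssim|u|$, this is at most

$$-\tfrac12a\mathcal D+c\,ab\,(1+U^\varepsilon)$$

when $\varepsilon\bar a\le\varepsilon_0$. Put $E_t=\exp(-c\int_0^tab\,d\tau)$, which has a positive limit. Then

$$E_t(1+U^\varepsilon)+\tfrac12\int_0^tE_\tau\,a(\tau)\,\mathcal D(u^\varepsilon(\tau))\,d\tau$$

is a nonnegative local supermartingale. Hence, with probability 1, $U^\varepsilon$ has a finite limit and $\int_0^\infty a\mathcal D\,dt<\infty$.

Since $\int_0^\infty a\,dt=\infty$, we get $\liminf|u^\varepsilon(t)|=0$. The limit of $U^\varepsilon$ is therefore zero, and $u^\varepsilon(t)\to0$. With bounded third derivatives, the same argument applies with $b^2$ in place of $b$. Theorem 1 is proved.

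For Theorem 2, take the functions (14) and the constants of Lemma 8. On functions with zero mean put $G=(1-\varepsilon^{-1}Q)^{-1}$, and let $h$ have zero mean and solve $-Qh=g$. Then

$$\lambda'(1)=\langle g,(G-G^2)g\rangle=\varepsilon\langle-Qh,h\rangle+O(\varepsilon^2).$$

The Dirichlet form $\langle-Qh,h\rangle$ is positive, because $h$ is not constant and $Q$ is irreducible. So $\lambda'(1)>0$ for all $\varepsilon\le\varepsilon_1$. In the reversible case $G$ is self-adjoint with spectrum in $(0,1)$, and $\lambda'(1)>0$ for every $\varepsilon$.

Fix such an $\varepsilon$, and decrease $r_\varepsilon$ so that $\Psi\ge0$ for $r\le r_\varepsilon$. By Lemma 8 the procedure stays in $\mathcal R$. Let $k$ be a positive integer. On the event $r(k)<r_\varepsilon$, start $\Psi(u^\varepsilon(t),x(t/\varepsilon))$ at time $k$ and stop it when $r$ reaches $r_\varepsilon$. By Lemma 9 this is a nonnegative local supermartingale, so it is bounded with probability 1.

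If $u^\varepsilon(t)\to0$, then for some $k$ this process is never stopped. It tends to infinity, because $\theta(z)\to\infty$ as $z\to0$. Taking the union over $k$ gives $P\{u^\varepsilon(t)\to0\}=0$. Theorem 2 is proved.
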